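\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Global Convergence of ADAM up to the Local Stability Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bock and Wei{\ss} proved that ADAM in batch mode converges locally to a nondegenerate minimum if the ratio $\alpha/\epsilon$ lies below an explicit bound. We show that the same bound gives global convergence, provided that the constant learning rate $\alpha$ is small and the decay rates satisfy Kingma and Ba's condition $\beta_1^2<\sqrt{\beta_2}$. The objective may be non-convex, its critical points may be degenerate, and only the curvature at the critical points enters the bound. On strongly convex functions ADAM therefore attains Polyak's accelerated asymptotic rate from every initial state. On quadratics of any dimension $\alpha$ need not be small, and we find the exact range of global convergence. Periodic orbits show that the bound on $\alpha/\epsilon$ is sharp, that $\alpha$ must be small in general, and that the condition on the decay rates is sharp up to a term of order $(1-\beta_1)^3$.
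\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{raining} a neural network on a fixed data set means minimizing a loss $f:\R^n\to\R$ over the weights $w$. The loss is usually non-convex, and its minima are often degenerate. A standard optimizer for this task is ADAM \cite{KB}, which divides a moving average of the gradients by the root of a moving average of their squares. Its hyperparameters are a learning rate $\alpha$, two decay rates $\beta_1,\beta_2$, and a constant $\epsilon$ that protects the division.

Bock and Wei{\ss} \cite{BW} treated ADAM in batch mode as a discrete dynamical system. They proved exponential convergence near a minimum with positive definite Hessian under the condition
\begin{equation}\label{eq:BW}
\frac{\alpha}{\epsilon}\,\mu\,(1-\beta_1)<2\beta_1+2,
\end{equation}
where $\mu$ is the largest eigenvalue of that Hessian. This condition comes from linearization and says nothing about distant starting points. In fact ADAM has the same linearization as the heavy ball method, which can cycle on strongly convex functions inside its region of linear stability \cite{LRP,GTD}. The global results for constant learning rates known to us need effective step sizes of order $1/L$, where $L$ is a global Lipschitz constant of $\nabla f$. For $\beta_1=0.9$, inequality \eqref{eq:BW} allows every $\alpha/\epsilon<38/\mu$, and $\mu$ can be much smaller than $L$.

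This paper closes the gap for small learning rates. Fix a ratio $\alpha/\epsilon$ that satisfies \eqref{eq:BW} at the critical points of $f$, and let $\beta_1^2<\sqrt{\beta_2}$. Our main result, Theorem \ref{th:main}, shows under a regularity assumption that for all small $\alpha$ the gradients are square summable along \emph{every} trajectory. The bound on $\alpha$ does not depend on the initial state. The weights converge, with explicit rates, once they accumulate at a point satisfying a {\L}ojasiewicz inequality. For an arbitrary $C^2$ function we obtain the same on bounded sublevel sets.

Section \ref{sec:setting} contains the setting, earlier work and the idea of the proof. The main theorem is proved in Section \ref{sec:proof}. Section \ref{sec:ext} treats RMSProp and two situations in which $\alpha$ need not be small. Section \ref{sec:counter} tests the three conditions on the hyperparameters by exact counterexamples, and Section \ref{sec:concl} lists what remains open.

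\section{Energy Analysis under Perturbation}\label{sec:setting}

\subsection{Notation}
Products, quotients and functions of vectors are taken componentwise. We write $\norm\cdot$ for the Euclidean norm and its operator norm, and $B_r(x)$ for the open ball. Symmetric matrices are ordered by $\preceq$, and $\norm{x}_S^2=\ip{x}{Sx}$. Recall that $S\succeq S'\succ0$ implies $S^{-1}\preceq S'^{-1}$. The constant $C$ may change from line to line. Throughout, $f\in C^2(\R^n,\R)$ and
\[
g_t=\nabla f(w_t),\qquad d_t=w_{t+1}-w_t,\qquad \kappa=\frac{1-\beta_1}{1+\beta_1}\in(0,1].
\]
Thus \eqref{eq:BW} reads $(\alpha/\epsilon)\kappa\mu<2$.

\subsection{Related Work}
Several versions of ADAM are in use, and we treat them together. Let $\alpha,\epsilon>0$, $\beta_1\in[0,1)$ and $\beta_2\in(0,1)$. Fix positive sequences $a_t,b_t$ tending to $1$. Starting from a state $x_0=(m_0,v_0,w_0)$ with $v_0\ge0$, ADAM iterates
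\begin{equation}\label{eq:adam}
\begin{aligned}
m_{t+1}&=\beta_1m_t+(1-\beta_1)g_t,\\
v_{t+1}&=\beta_2v_t+(1-\beta_2)g_t^2,\\
w_{t+1}&=w_t-\alpha a_t\,m_{t+1}/\sigma(b_tv_{t+1}).
\end{aligned}
\end{equation}
The bias correction of \cite{KB} is $a_t=1/(1-\beta_1^{t+1})$, $b_t=1/(1-\beta_2^{t+1})$. That of \cite{BW} is $a_t=(1-\beta_2^{t+1})^{1/2}/(1-\beta_1^{t+1})$, $b_t=1$. We call \eqref{eq:adam} \emph{autonomous} if $a_t=b_t=1$. There are two choices for the denominator, and we attach a number $q_\star$ to each:
\begin{align*}
&\text{original form \cite{KB}:} &\sigma(v)&=\sqrt v+\epsilon, & q_\star&=\sqrt{\beta_2},\\
&\text{smooth form \cite{BW}:} &\sigma(v)&=\sqrt{v+\epsilon^2}, & q_\star&=\beta_2.
\end{align*}
Our condition on the decay rates is
\begin{equation}\label{eq:beta}
\beta_1^2<q_\star .
\end{equation}
For the original form this is the condition of Kingma and Ba \cite{KB}. For the smooth form it is the condition $\beta_1<\sqrt{\beta_2}$ of Reddi et al.\ \cite{RKK}. The default values $(0.9,0.999)$ satisfy both.

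Dereich, Jentzen and Riekert \cite{DJR} sharpened the local theorem of \cite{BW} by showing that ADAM attains Polyak's rate \cite{Polyak} locally. They also prove global exponential convergence for step sizes up to $1/(4L)$, and point out that this range is too small for Polyak's rate. Barakat and Bianchi \cite{BB} obtain non-convex convergence results and {\L}ojasiewicz rates when the effective step size obeys a bound of order $1/L$. Ibragimov and Jentzen \cite{IJ} prove convergence of bounded trajectories for learning rates that decay to zero.

More is known for RMSProp, the case $\beta_1=0$. Dimitrieski et al.\ \cite{DHSE} prove global stability on strongly convex functions for $\alpha/\epsilon<2/L$. Loh et al.\ \cite{Loh} include the endpoint, and show for quadratics that 2-cycles exist exactly above it.

With momentum, the closest work is that of Fong and Yang \cite{FY}, who study the regime in which \eqref{eq:BW} fails. For rank-one quadratics and $\beta_1^2<\beta_2$ they use an adaptive Lyapunov function to prove contraction while the preconditioned curvature stays below an explicit cutoff. Their normalized momentum coordinate is, up to a factor, the rank-one case of our variable $z_t$ below. They also treat diagonal quadratics, and they find 4-cycles for $\epsilon=0$. To our knowledge, global convergence with momentum in the whole range \eqref{eq:BW} was not known even for general positive definite quadratics.

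It is argued in \cite{BW} that 2-cycles on quadratics rule out any global theorem. For $\epsilon>0$ this obstruction is absent under \eqref{eq:BW}: the symmetric 2-cycle of $f(w)=\mu w^2/2$ with gradients $\pm g\neq0$ requires $\alpha\kappa\mu/2=\sigma(g^2)>\epsilon$.

\subsection{Idea}
We add a kinetic energy to $f$. It measures $z_t=m_t+\kappa g_t$ in the metric $S^{-1}$, where the matrix $S$ is the current margin of linear stability. On quadratics this leads to an exact identity. The energy decreases as long as $S$ shrinks more slowly than by the factor $\beta_1^2$ per step, and this follows from $v_{t+1}\ge\beta_2v_t$ and \eqref{eq:beta}. Bounds on the relative variation of a gain are a classical tool in stability theory \cite{FZ}.

For general $f$ the identity is perturbed by the error of the trapezoidal rule, an error that Marumo and Takeda \cite{MT} also use in their analysis of a heavy ball method. Unlike the heavy ball method, ADAM takes steps of length $O(\alpha)$. Where the gradient is small, the perturbation is harmless because the Hessian hardly changes in one step. Where the gradient is large, the dissipation dominates every curvature term. This is why only the Hessian at the critical points matters.

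\subsection{Preliminaries}
Put $U_\eta=\{w:\norm{\nabla f(w)}_\infty\le\eta\}$. Our regularity assumption is the following.

\smallskip
\noindent\textbf{(F)} $f$ is bounded below, $\norm{\nabla^2f}\le L$ on $\R^n$ for some $L>0$, and $\nabla^2f$ is uniformly continuous on $U_\eta$ for some $\eta>0$.
\smallskip

\noindent We define the \emph{critical curvature}
\[
\mu_\star(f)=\inf\{\mu>0:\ \nabla^2f\preceq\mu I\text{ on }U_\eta\text{ for some }\eta>0\}\le L .
\]
If some $U_\eta$ is compact, the uniform continuity is automatic, and $\mu_\star(f)$ is the largest Hessian eigenvalue at a critical point (or $0$ if none is positive). Corollary \ref{cor:C2} dispenses with (F).

A critical point $w_\star$ is a \emph{{\L}ojasiewicz point} with exponent $\theta\in[\frac12,1)$ if, for some $C_\star,r>0$,
\begin{equation}\label{eq:Loj}
|f(w)-f(w_\star)|^\theta\le C_\star\norm{\nabla f(w)}\qquad\text{on }B_r(w_\star).
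\end{equation}
Every critical point of a real analytic function has this property \cite{Loj}. By Taylor's formula, a critical point with invertible Hessian has it with $\theta=\frac12$. The associated rate of convergence to a limit $w_\infty$ is
\begin{equation}\label{eq:rate}
\norm{w_t-w_\infty}=
\begin{cases}
O(e^{-ct})\ \text{for some }c>0,&\theta=\frac12,\\
O\big(t^{-(1-\theta)/(2\theta-1)}\big),&\theta>\frac12.
\end{cases}
\end{equation}

\section{Convergence Proof}\label{sec:proof}
Define
\[
D_t=\frac{\diag\sigma(b_tv_{t+1})}{\alpha a_t},\qquad R_t=D_t-\frac{\epsilon}{\alpha a_t}I\succeq0,\qquad z_t=m_t+\kappa g_t .
\]
Then $m_{t+1}=-D_td_t$. Since $1-\beta_1=\kappa(1+\beta_1)$, we also have $m_{t+1}=\beta_1z_t+\kappa g_t$. Consequently
\begin{align}
z_{t+1}-\beta_1z_t&=\kappa(g_t+g_{t+1}),\label{eq:minus}\\
z_{t+1}+\beta_1z_t&=-2D_td_t+\kappa(g_{t+1}-g_t).\label{eq:plus}
\end{align}
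Let $q\in(\beta_1^2,1)$, $\rho=\beta_1^2/q$ and $\delta=(1-\rho)/80$. For symmetric matrices $A_t$, to be chosen later, put $S_t=2D_t-\kappa A_t$. We need two conditions at time $t\geq1$:
\begin{gather}
S_t\succeq qS_{t-1}\succ0,\tag{C1}\\
\norm{(\nabla^2f(w_t+\tau d_t)-A_t)d_t}_{S_t^{-1}}\le\delta\norm{d_t}_{S_t}\quad\text{for all }\tau\in[0,1].\tag{C2}
\end{gather}
The kinetic energy, the total energy and the dissipation are
\[
K_t=\norm{z_t}^2_{S_{t-1}^{-1}},\qquad E_t=2\kappa f(w_t)+\frac{1+\rho}{2}K_t,\qquad k_t=(K_t+K_{t+1})^{1/2}.
\]

\begin{lemma}[Energy inequality]\label{lem:energy}
If (C1) and (C2) hold at time $t$, then
\begin{gather}
E_{t+1}\le E_t-\frac{1-\rho}{4}k_t^2,\label{eq:descent}\\
\norm{d_t}_{S_t}^2\le8k_t^2,\qquad \kappa^2\norm{g_t+g_{t+1}}_{S_t^{-1}}^2\le2k_t^2.\label{eq:control}
\end{gather}
\end{lemma}
\begin{proof}
Put $X=\norm{z_{t+1}}_{S_t^{-1}}$, $Y=\beta_1\norm{z_t}_{S_t^{-1}}$ and $N=\norm{d_t}_{S_t}$. Then $X^2=K_{t+1}$, and $Y^2\le\rho K_t$ by (C1). Hence $(X+Y)^2\le2k_t^2$.

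Let $e(\tau)=\nabla f(w_t+\tau d_t)-g_t-\tau A_td_t$. Integrating (C2) gives $\norm{e(\tau)}_{S_t^{-1}}\le\delta\tau N$. Equation \eqref{eq:plus} becomes
\begin{equation}\label{eq:plus2}
z_{t+1}+\beta_1z_t=-S_td_t+\kappa e(1).
\end{equation}
Thus $N\le X+Y+\delta N$, and so $N\le2(X+Y)$. Together with \eqref{eq:minus} this proves \eqref{eq:control}.

The product of \eqref{eq:minus} and \eqref{eq:plus2} in the metric $S_t^{-1}$ is
\[
X^2-Y^2=-\kappa\ip{g_t+g_{t+1}}{d_t}+\kappa\ip{z_{t+1}-\beta_1z_t}{S_t^{-1}e(1)}.
\]
The error of the trapezoidal rule is
\[
f(w_{t+1})-f(w_t)-\tfrac12\ip{g_t+g_{t+1}}{d_t}=\int_0^1\ip{e(\tau)}{d_t}\,d\tau-\tfrac12\ip{e(1)}{d_t}\le\delta N^2 .
\]
Combining the two, we obtain
\[
2\kappa\big(f(w_{t+1})-f(w_t)\big)+K_{t+1}-\rho K_t\le2\delta N^2+\delta N(X+Y)\le20\delta k_t^2=\frac{1-\rho}{4}k_t^2 .
\]
Since $K_{t+1}-\rho K_t=\frac{1+\rho}2(K_{t+1}-K_t)+\frac{1-\rho}2k_t^2$, this is \eqref{eq:descent}.
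\end{proof}

The next four lemmas are proved in the appendix. The first three will verify (C1) and (C2).

\begin{lemma}[Stability margin]\label{lem:margin}
Let $\gamma,\mu>0$ satisfy $h:=1/\gamma-\kappa\mu/2>0$, and let $q<q_\star$. There is $t_0\geq1$, independent of $\alpha$, $\epsilon$ and the trajectory, with the following property. Suppose that $\alpha/\epsilon\le\gamma$, $t\ge t_0$, $A_{t-1},A_t\preceq\mu I$ and $\norm{A_t-A_{t-1}}\le(1-q)h$. Then (C1) holds, and
\begin{equation}\label{eq:Slower}
S_s\succeq hI,\qquad S_s\succeq\frac{2h}{h+\mu}D_s\qquad(s=t-1,t).
\end{equation}
\end{lemma}

\begin{lemma}[Short steps]\label{lem:steps}
Let $\norm{\nabla^2f}\le L$ and $\gamma>0$. There is $M\ge3\sqrt n$ such that, whenever $\alpha/\epsilon\le\gamma$, every trajectory has a time $t_1$ with $\norm{d_t}\le M\alpha$ for all $t\ge t_1$. If $m_0=0$, one can take $t_1=0$.
\end{lemma}

For $\beta_1^2<\beta_2$ such a bound is a well-known consequence of the Cauchy--Schwarz inequality. The lemma needs no relation between the decay rates.

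\begin{lemma}[Large gradients]\label{lem:large}
In the setting of Lemma \ref{lem:steps} let $\eta>0$. There is $\alpha_1>0$ such that, if also $\alpha\le\alpha_1$, every trajectory has a time $t_2\ge t_1$ with the following property. If $t\ge t_2$ and $\norm{g_t}_\infty\ge\eta$, then
\begin{equation}\label{eq:large}
\norm{d_t}_{D_t}^2\ge\frac{\alpha\eta}{24}\min\Big\{1,\frac\eta\epsilon\Big\},\qquad
\norm{d_t}^2\le\frac{24M^2\alpha}{\eta}\norm{d_t}_{D_t}^2 .
\end{equation}
If $m_0=v_0=0$, then $t_2$ can be chosen independently of $\alpha$, $\epsilon$ and $w_0$.
\end{lemma}

The fourth lemma adapts the standard {\L}ojasiewicz argument \cite{Loj,AB} to our energy.

\begin{lemma}[Finite length]\label{lem:length}
Assume \eqref{eq:Loj} with $f(w_\star)=0$, and let $\Gamma\ge1$. There is a constant $C$, depending only on $\Gamma,\theta,C_\star,\kappa,\rho$, with the following property. Let $T\ge1$ and $w_T\in B_r(w_\star)$. Suppose that at every $t\ge T$ with $w_T,\dots,w_t\in B_r(w_\star)$ we have (C1), (C2) and
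\begin{equation}\label{eq:hyp}
E_{t+1}\ge0,\qquad k_t\le\Gamma,\qquad\Gamma^{-1}I\preceq S_t\preceq\Gamma I,\qquad\norm{g_{t+1}-g_t}\le\Gamma\norm{d_t}.
\end{equation}
If $\norm{w_T-w_\star}+CE_T^{1-\theta}<r$, then $w_t\in B_r(w_\star)$ for all $t\ge T$, and $w_t$ converges with rate \eqref{eq:rate} to a point $w_\infty\in B_r(w_\star)$ with $f(w_\infty)=0$.
\end{lemma}

\begin{theorem}[Global convergence]\label{th:main}
Assume (F) and \eqref{eq:beta}, and let $\gamma>0$ satisfy
\begin{equation}\label{eq:gamma}
\gamma\,\mu_\star(f)\,(1-\beta_1)<2\beta_1+2 .
\end{equation}
Then there is $\alpha_0>0$ such that the following holds for all $\alpha\le\alpha_0$, all $\epsilon$ with $\alpha/\epsilon\le\gamma$, and every initial state.
\begin{itemize}
\item[(a)] The values $f(w_t)$ converge, $\sum_t\norm{\nabla f(w_t)}^2<\infty$, and $m_t,v_t\to0$.
\item[(b)] If the weights accumulate at a {\L}ojasiewicz point, they converge to it with rate \eqref{eq:rate}.
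\item[(c)] If $m_0=v_0=0$, then $f(w_t)\le f(w_0)+C\alpha(1+\norm{g_0})$ for all $t$, with $C$ independent of $\alpha$, $\epsilon$ and $w_0$.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Choice of constants.} Fix $q\in(\beta_1^2,q_\star)$ and $\mu>\mu_\star(f)$ with $h=1/\gamma-\kappa\mu/2>0$. Choose $\eta>0$ such that on $U_{3\eta}$ the Hessian is uniformly continuous and $\nabla^2f\preceq\mu I$. Put
\[
\chi(w)=\min\big\{1,\max\{0,\,3-\norm{\nabla f(w)}_\infty/\eta\}\big\},\qquad A(w)=\chi(w)\nabla^2f(w),\qquad A_t=A(w_t).
\]
Then $A\preceq\mu I$ and $\norm A\le L$ everywhere, and $A=\nabla^2f$ on $U_{2\eta}$. The function $\chi$ is Lipschitz and vanishes outside $U_{3\eta}$. Hence $A$ is uniformly continuous on $\R^n$, with a nondecreasing modulus of continuity $\omega$. Take $M$ and $\alpha_1$ from Lemmas \ref{lem:steps} and \ref{lem:large}, and choose $\alpha_0\le\min\{1,\alpha_1\}$ with
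\begin{equation}\label{eq:alpha0}
LM\alpha_0\le\eta,\qquad\omega(M\alpha_0)\le h\min\{\delta,1-q\},\qquad48L^2M^2(h+\mu)\alpha_0\le\delta^2h^2\eta .
\end{equation}

\emph{Verification of (C1) and (C2).} Let $t\ge T:=\max\{t_0,t_2+1\}$. Since $\norm{d_{t-1}}\le M\alpha$, we have $\norm{A_t-A_{t-1}}\le(1-q)h$. Lemma \ref{lem:margin} gives (C1) and \eqref{eq:Slower}.

Write $\Delta=\nabla^2f(w_t+\tau d_t)-A_t$. If $\norm{g_t}_\infty<\eta$, the segment from $w_t$ to $w_{t+1}$ lies in $U_{2\eta}$. Then $\norm\Delta\le\omega(M\alpha)\le\delta h$, and (C2) follows from $S_t\succeq hI$. If $\norm{g_t}_\infty\ge\eta$, we use $\norm\Delta\le2L$ with \eqref{eq:Slower}, \eqref{eq:large} and \eqref{eq:alpha0}:
\[
\norm{\Delta d_t}^2_{S_t^{-1}}\le\frac{4L^2}{h}\norm{d_t}^2\le\frac{4L^2}{h}\cdot\frac{24M^2\alpha}{\eta}\cdot\frac{h+\mu}{2h}\norm{d_t}_{S_t}^2\le\delta^2\norm{d_t}_{S_t}^2 .
\]
So Lemma \ref{lem:energy} applies at every $t\ge T$.

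\emph{Part (a).} The energy is nonincreasing from time $T$ on and bounded below. Hence $\sum k_t^2<\infty$, $K_t\to0$, and $f(w_t)$ converges. By \eqref{eq:control} and \eqref{eq:Slower}, $\norm{d_t}_{D_t}\to0$. The first inequality in \eqref{eq:large} then forces $\norm{g_t}_\infty<\eta$ for all large $t$. Therefore $v_t$ and $S_t$ are bounded, and \eqref{eq:control} yields
\begin{equation}\label{eq:gk}
2\norm{g_t}\le\norm{g_t+g_{t+1}}+\norm{g_{t+1}-g_t}\le Ck_t .
\end{equation}
Thus the gradients are square summable, and the moving averages $m_t,v_t$ tend to $0$.

\emph{Part (b).} Let $w_\star$ be the accumulation point, and normalize $f(w_\star)=0$. Then $E_t$ decreases to $0$, so \eqref{eq:hyp} holds for all $t\ge T$ with one $\Gamma$. Apply Lemma \ref{lem:length} from a late time at which $w_t$ is close to $w_\star$.

\emph{Part (c).} Now $T$ is independent of $\alpha,\epsilon,w_0$, and all steps have length at most $M\alpha$. Put $P=1+\norm{g_0}$. For $t\le T$ we get $\norm{g_t},\norm{m_t}\le CP$ and $f(w_t)\le f(w_0)+C\alpha P$. Split $z_T=m_T+\kappa g_{T-1}+\kappa(g_T-g_{T-1})$. The three terms satisfy
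\[
\norm{m_T}^2_{D_{T-1}^{-1}}=-\ip{m_T}{d_{T-1}}\le C\alpha P,\qquad
\norm{g_{T-1}}^2_{D_{T-1}^{-1}}\le C\alpha\norm{g_{T-1}}_1,\qquad
\norm{g_T-g_{T-1}}\le LM\alpha,
\]
where the second estimate uses $v_T\ge(1-\beta_2)g_{T-1}^2$. By \eqref{eq:Slower}, $K_T\le C\alpha P$. For $t\geq T$ the claim follows from $2\kappa f(w_t)\le E_t\le E_T$.
\end{proof}

\subsection{Arbitrary $C^2$ Objectives}
Without (F), the small neighbourhood in the theorem of \cite{BW} can still be replaced by any compact part of a bounded sublevel component.

\begin{corollary}\label{cor:C2}
Let $f\in C^2$, assume \eqref{eq:beta}, and let $\Omega$ be a bounded connected component of $\{f<c\}$. Let $\gamma>0$ satisfy $\gamma\kappa\lambda_{\max}(\nabla^2f(w))<2$ at every critical point $w\in\Omega$. For each compact $Q\subset\Omega$ there is $\alpha_0>0$ such that the following holds if $\alpha\le\alpha_0$, $\alpha/\epsilon\le\gamma$, $m_0=v_0=0$ and $w_0\in Q$.

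The weights stay in a compact subset of $\Omega$, and parts (a) and (b) of Theorem \ref{th:main} hold. In particular, the weights converge to a critical point if $f$ is real analytic or if the critical points in $\Omega$ are isolated.
\end{corollary}
\begin{proof}
Choose $\max_Qf<c_1<c_2<c$. Take a concave $\phi\in C^2(\R)$ with $\phi(y)=y$ for $y\le c_1$ and $\phi$ constant on $[c_2,\infty)$. Put $\tilde f=\phi\circ f$ on $\Omega$ and $\tilde f=\phi(c_2)$ elsewhere. As $f=c$ on $\partial\Omega$, the set $\Omega_2=\Omega\cap\{f\le c_2\}$ is compact. So $\tilde f$ is $C^2$ and constant outside $\Omega_2$, and it satisfies (F).

On $\Omega$ we have $\nabla^2\tilde f\preceq\phi'(f)\nabla^2f$ with $0\le\phi'\le1$. At a critical point of $\tilde f$ in $\Omega$, either $\phi'(f)=0$ or $\nabla f=0$. Compactness of $\Omega_2$ therefore gives $\gamma\kappa\mu_\star(\tilde f)<2$.

Apply Theorem \ref{th:main} to $\tilde f$. By part (c), after decreasing $\alpha_0$, the weights stay in $\{\tilde f<c_1\}=\Omega\cap\{f<c_1\}$. On this open set $\tilde f=f$, so the trajectory is also that of $f$. It has accumulation points, and all of them are critical. In the analytic case part (b) applies. In the isolated case $\Omega_2$ contains finitely many critical points, and $d_t\to0$ forces convergence to one of them.
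\end{proof}

\subsection{Strongly Convex Objectives}
\begin{corollary}\label{cor:sc}
Let $f\in C^2$ be strongly convex with bounded Hessian. Let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of $H=\nabla^2f(w_\star)$ at the minimum $w_\star$. Assume \eqref{eq:beta} and $\gamma\kappa\mu_n<2$. Then there is $\alpha_0>0$ such that for $\alpha\le\alpha_0$ and $\epsilon=\alpha/\gamma$ the weights converge exponentially to $w_\star$ from every initial state. The choice
\[
\sqrt{\beta_1}=\frac{\sqrt{\mu_n}-\sqrt{\mu_1}}{\sqrt{\mu_n}+\sqrt{\mu_1}},\qquad\gamma=\frac1{\sqrt{\mu_1\mu_n}}
\]
satisfies $\gamma\kappa\mu_n<2$ and gives $\limsup_t\norm{w_t-w_\star}^{1/t}\le\sqrt{\beta_1}$.
\end{corollary}
\begin{proof}
The sets $U_\eta$ are compact, so (F) holds and $\mu_\star(f)=\mu_n$. Theorem \ref{th:main} gives $g_t\to0$, hence $w_t\to w_\star$, and part (b) applies with $\theta=\frac12$.

We have $g_t=H_t(w_t-w_\star)$ with $H_t\to H$, and $D_t^{-1}\to\gamma I$. So $y_t=(m_t,w_t-w_\star)$ satisfies $y_{t+1}=J_ty_t$ with
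\[
J_t\to J=\begin{bmatrix}\beta_1I&(1-\beta_1)H\\-\gamma\beta_1I&I-\gamma(1-\beta_1)H\end{bmatrix}.
\]
As in \cite{BW}, diagonalizing $H$ shows that the eigenvalues of $J$ are the roots of $\lambda^2-(1+\beta_1-\varphi_i)\lambda+\beta_1$, where $\varphi_i=\gamma(1-\beta_1)\mu_i$. For the stated parameters,
\[
(1-\sqrt{\beta_1})^2\le\varphi_i\le(1+\sqrt{\beta_1})^2<2\beta_1+2,
\]
so all roots have modulus $\sqrt{\beta_1}$. For each $\lambda>\sqrt{\beta_1}$ there is an induced norm in which $J$, and hence $J_t$ for large $t$, has norm below $\lambda$. This proves the rate.
\end{proof}

This is the rate that \cite{DJR} obtains for starting points near $w_\star$. It is asymptotic and does not bound the length of the initial phase.

\section{Extension to Other Settings}\label{sec:ext}

\subsection*{RMSProp}
For $\beta_1=0$ condition \eqref{eq:beta} always holds, and \eqref{eq:gamma} becomes $\gamma\mu_\star(f)<2$. For small $\alpha$, Theorem \ref{th:main} thus replaces the constant $L$ of \cite{DHSE} by the critical curvature, and it needs no convexity.

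\subsection*{Quadratic objectives}
\begin{theorem}\label{th:quad}
Let $f(w)=\frac12\ip{w}{Hw}$, where $H\succ0$ has largest eigenvalue $\mu$. Assume \eqref{eq:beta}, and let $\alpha,\epsilon>0$ be arbitrary.
\begin{itemize}
\item[(a)] If \eqref{eq:BW} holds, then $w_t\to0$ exponentially from every initial state.
\item[(b)] For autonomous ADAM, $w_t\to0$ from every initial state if and only if $\frac\alpha\epsilon\mu(1-\beta_1)\le2\beta_1+2$.
\end{itemize}
\end{theorem}
\begin{proof}
For $s>0$ the iteration is invariant under $(m,v,w,\alpha,\epsilon)\mapsto(sm,s^2v,sw,s\alpha,s\epsilon)$. So (a) follows from Corollary \ref{cor:sc}. Necessity in (b) is Proposition \ref{prop:two} below. It remains to treat equality in (b).

Take $A_t=H$. Then $S_t=(\frac{2\epsilon}\alpha I-\kappa H)+2R_t$ is a sum of two positive semidefinite matrices, and $S_t\succeq q_\star S_{t-1}$ by \eqref{eq:sigma} in the appendix. The kernels of $S_t$ are therefore nested, and they equal a fixed subspace $\mathcal N$ for large $t$.

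A vector $u\in\mathcal N$ satisfies $R_tu=0$ for all large $t$. It is thus supported on coordinates where $v_{t+1}$, and hence $g_t$, vanishes. So $g_t\perp\mathcal N$ for large $t$. The right side of \eqref{eq:plus} is $-S_td_t\perp\mathcal N$. Adding \eqref{eq:minus} and \eqref{eq:plus} shows that $z_t\perp\mathcal N$ for large $t$.

We may therefore read $S_t^{-1}$ as the inverse on $\mathcal N^\perp$ and multiply \eqref{eq:minus} by \eqref{eq:plus} as in Lemma \ref{lem:energy}. There are no error terms, and we get
\[
2\kappa f(w_{t+1})+K_{t+1}\le2\kappa f(w_t)+(\beta_1^2/q_\star)K_t .
\]
Hence the trajectory is bounded and $\sum K_t<\infty$, which gives $z_t\to0$. It follows that $m_{t+1}-\kappa g_t=\beta_1z_t\to0$ and $S_td_t\to0$. In particular $2\ip{d_t}{R_td_t}\le\ip{d_t}{S_td_t}\to0$.

Suppose that some component $|g_{t,i}|$ stays away from $0$ along a subsequence. Then so do $(R_t)_{ii}$, $|m_{t+1,i}|$ and $|d_{t,i}|$ for large $t$, a contradiction. Thus $g_t\to0$ and $w_t\to0$.
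\end{proof}

\subsection*{Degenerate minima}
Near a minimum we need neither \eqref{eq:beta} nor a small learning rate. The next theorem contains the local theorem of \cite{BW} and applies to every local minimum of an analytic function. For the heavy ball method and $\theta=\frac12$, see \cite{KW}.

\begin{theorem}\label{th:local}
Let $w_\star$ be a local minimum of $f\in C^2$ and a {\L}ojasiewicz point. Assume \eqref{eq:BW} with $\mu=\lambda_{\max}(\nabla^2f(w_\star))$, and put $x_\star=(0,0,w_\star)$. For every $r>0$ there is $r'>0$ such that $\norm{x_0-x_\star}<r'$ implies the following. The weights stay in $B_r(w_\star)$ and converge with rate \eqref{eq:rate} to a local minimum of value $f(w_\star)$.
\end{theorem}
\begin{proof}
Normalize $f(w_\star)=0$. Take $A_t=H=\nabla^2f(w_\star)$ and any $q\in(\beta_1^2,1)$. By \eqref{eq:BW}, $S=\frac{2\epsilon}\alpha I-\kappa H\succ0$. If $t$ is large and $x_t=(m_t,v_t,w_t)$ is close to $x_\star$, then $x_{t+1}$ is close to $x_\star$, and $S_{t-1},S_t$ are close to $S$. Also $f(w_{t+1})\ge0$, and the Hessian along the step is close to $H$. So there are $T$, $\Gamma$ and a neighbourhood $V$ of $x_\star$ such that (C1), (C2) and \eqref{eq:hyp} hold whenever $t\ge T$ and $x_t\in V$.

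The moments $m_t,v_t$ are convex combinations of their initial values and of the earlier $g_s$ and $g_s^2$, respectively. For small $r$ and $r'$, therefore, $w_0,\dots,w_t\in B_r(w_\star)$ implies $x_t\in V$. We may also assume that \eqref{eq:Loj} and $f\ge0$ hold on $B_r(w_\star)$.

The first $T$ steps depend continuously on $x_0$ and fix $x_\star$. Decreasing $r'$, we obtain $w_0,\dots,w_T\in B_r(w_\star)$ and $\norm{w_T-w_\star}+CE_T^{1-\theta}<r$. Now apply Lemma \ref{lem:length}.
\end{proof}

\section{Counterexamples}\label{sec:counter}
Each of the following examples violates one of the three conditions on the hyperparameters in Theorem \ref{th:main}. All are exact periodic orbits of autonomous ADAM.

\subsection{The Ratio $\alpha/\epsilon$}
For quadratics, 2-cycles are known in rank one \cite{FY} and without momentum \cite{Loh}. They exist for every strongly convex objective.

\begin{proposition}\label{prop:two}
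Let $f\in C^2$ be strongly convex, and let $\mu$ be the largest eigenvalue of the Hessian $H$ at its minimum. If $(\alpha/\epsilon)\kappa\mu>2$, then autonomous ADAM has a 2-cycle with two distinct weights.
\end{proposition}
\begin{proof}
The convex conjugate $f^*$ is $C^2$, grows superlinearly, and satisfies $\nabla f^*=(\nabla f)^{-1}$. Put
\[
\Phi(g)=\alpha\kappa\sum_{i=1}^n\int_0^{g_i}\frac{s\,ds}{\sigma(s^2)}-f^*(g)-f^*(-g).
\]
The integrands are bounded, so $\Phi\to-\infty$ at infinity. Near $0$,
\[
\Phi(g)-\Phi(0)=\frac{\alpha\kappa}{2\epsilon}\norm g^2-\ip{g}{H^{-1}g}+o(\norm g^2),
\]
which is positive for small eigenvectors belonging to $\mu$. So $\Phi$ has a maximum at some $g\ne0$. With $w^\pm=\nabla f^*(\pm g)$, the equation $\nabla\Phi(g)=0$ reads $w^+-w^-=\alpha\kappa g/\sigma(g^2)$. Hence \eqref{eq:adam} exchanges the states $(-\kappa g,g^2,w^+)$ and $(\kappa g,g^2,w^-)$.
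\end{proof}

\subsection{The Decay Rates}
The next orbit is an analogue for $\epsilon>0$ of the 4-cycles in \cite{FY}. It coexists with a locally attracting minimum.

\begin{proposition}\label{prop:four}
Consider the original form, $f(w)=w^2/2$, and
\begin{equation}\label{eq:gap}
\sqrt{\beta_2}<\beta_1^2-\frac{(1-\beta_1)^3(1+\beta_1)}{1+2\beta_1-\beta_1^2}.
\end{equation}
There is $\gamma>0$ with $\gamma\kappa<2$ such that autonomous ADAM has a 4-cycle for every $\alpha>0$ and $\epsilon=\alpha/\gamma$.
\end{proposition}
\begin{proof}
Write $s=\sqrt{\beta_2}<\beta_1$ and put
\[
\gamma=\frac{(1+\beta_1^2)(1-s)}{(1-\beta_1)(\beta_1-s)},\qquad u=\frac{\epsilon(1-\beta_1)}{\beta_1-s},\qquad y=u\sqrt{1+\beta_2},\qquad p=\frac{(1-\beta_1)y}{1+\beta_1^2}.
\]
Then $\sigma(\beta_2u^2)=\beta_1\sigma(u^2)$ and $\alpha p=y\,\sigma(u^2)$. Substitution in \eqref{eq:adam} gives
\[
(-\beta_1p,\ \beta_2u^2,\ y)\ \mapsto\ (p,\ u^2,\ 0)\ \mapsto\ (\beta_1p,\ \beta_2u^2,\ -y).
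\]
The symmetry $(m,v,w)\mapsto(-m,v,-w)$ closes the cycle. Finally, $\gamma\kappa<2$ is equivalent to $s(1+2\beta_1-\beta_1^2)<\beta_1^2+2\beta_1-1$, which is \eqref{eq:gap}.
\end{proof}

For $\beta_1=0.9$, the conclusion of Theorem \ref{th:main} for the original form thus holds if $\beta_2>0.6561$ and fails if $\beta_2\le0.6545$.

The same orbit exists for the smooth form with $u^2=\epsilon^2(1-\beta_1^2)/(\beta_1^2-\beta_2)$ and $\alpha=\sigma(u^2)(1+\beta_1^2)/(1-\beta_1)$. For $(\beta_1,\beta_2)=(0.9,0.75)$ this gives $\alpha/\epsilon=18.1\sqrt{25/6}<38$. With these values the smooth form has a cycle, while the original form converges globally by Theorem \ref{th:quad}. So the position of $\epsilon$ affects the global dynamics.

\subsection{The Learning Rate}
Let $f:\R\to\R$ be smooth and even, with $0\le f''\le f''(0)=\frac32$ and $f'=1$ on $[0.9,\infty)$. Such a function exists because $0.9\cdot\frac32>1$, and it satisfies (F). Take $\beta_1=0.9$, any $\beta_2$, $\epsilon=4$ and $\alpha=18.1\,\sigma(1)$. In both forms $\sigma(1)\le5$, so $\frac32\alpha/\epsilon<34<38$. Thus \eqref{eq:BW} holds even with the global curvature bound. Nevertheless
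\[
\big(-\tfrac{19}{181},\,1,\,1\big)\ \mapsto\ \big(\tfrac1{181},\,1,\,0.9\big)\ \mapsto\ \big(\tfrac{19}{181},\,1,\,-1\big),
\]
and symmetry gives a 4-cycle. Hence the restriction $\alpha\le\alpha_0$ cannot be dropped, even for convex $f$.

\section{Conclusion and Discussion}\label{sec:concl}
For small constant learning rates and decay rates satisfying \eqref{eq:beta}, the local bound of Bock and Wei{\ss} governs the global behaviour of ADAM. For each strongly convex $C^2$ function with bounded Hessian it separates global convergence of the autonomous system from the existence of a 2-cycle.

Some limits remain. The number $\alpha_0$ depends on $f$, on the dimension and on the margin in \eqref{eq:gamma}, and we have not optimized it. The narrow strip between \eqref{eq:gap} and \eqref{eq:beta} is undecided, as is equality in \eqref{eq:BW} for non-quadratic objectives. Our counterexamples use nonzero initial moments and no bias correction. In the non-convex case the limit is a critical point, and we do not exclude saddles. Finally, all results concern batch mode.

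\appendices
\section{Proofs of the Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:margin}]
For $0\le\lambda\le1$ we have
\begin{equation}\label{eq:sigma}
\sigma(\lambda v)-\epsilon\ \ge\
\begin{cases}\sqrt\lambda\,(\sigma(v)-\epsilon)&\text{in the original form},\\ \lambda\,(\sigma(v)-\epsilon)&\text{in the smooth form}.\end{cases}
\end{equation}
The first line is an equality, and the second follows from concavity. Now $b_tv_{t+1}\ge\lambda_tb_{t-1}v_t$ with $\lambda_t=\beta_2b_t/b_{t-1}\to\beta_2$, and $a_t\to1$. Since $q<q_\star$, we get $R_t\succeq qR_{t-1}$ for large $t$.

For large $t$ also $1/a_t-q/a_{t-1}>0$. Writing $A_t-qA_{t-1}=(1-q)A_t+q(A_t-A_{t-1})$, we obtain
\[
S_t-qS_{t-1}\succeq\Big[\frac2\gamma\Big(\frac1{a_t}-\frac q{a_{t-1}}\Big)-(1-q)\kappa\mu-(1-q)h\Big]I .
\]
The bracket tends to $(1-q)h>0$. Similarly $S_s\succeq(\frac2{\gamma a_s}-\kappa\mu)I\succeq hI$ for large $s$. It follows that $2D_s=S_s+\kappa A_s\preceq(1+\mu/h)S_s$. None of the lower bounds on $t$ involves $\alpha$, $\epsilon$ or the trajectory.
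\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:steps}]
Let $\bar a=\sup a_t\ge1$ and $\underline b=\inf b_t\in(0,1]$. Fix $\lambda\in(\beta_1,1)$ and an integer $\ell\geq0$ with $\bar a\gamma L\sum_{j>\ell}(\beta_1/\lambda)^j\le\frac12$. Summation by parts gives
\[
m_{t+1}=\beta_1^{t+1}m_0+(1-\beta_1^{t+1})g_t-\sum_{j=1}^t(\beta_1^j-\beta_1^{t+1})(g_{t-j+1}-g_{t-j}).
\]
For $0\le j\le\min\{\ell,t\}$ we have $v_{t+1}\ge(1-\beta_2)\beta_2^\ell g_{t-j}^2$. We use this and $\sigma(v)\ge\sqrt v$ for the second term and for the summands with $j\le\ell$. For the other terms we use $\sigma\ge\epsilon$. This yields
\[
\norm{d_t}\le M_0\alpha+\bar a\gamma\beta_1^{t+1}\norm{m_0}+\bar a\gamma L\sum_{j=\ell+1}^t\beta_1^j\norm{d_{t-j}},\qquad
M_0=\frac{\sqrt n\,\bar a\,(2\ell+1)}{\sqrt{\underline b(1-\beta_2)\beta_2^\ell}} .
\]
By induction and the choice of $\ell$,
\[
\norm{d_t}\le2M_0\alpha+2\bar a\gamma\norm{m_0}\lambda^t\qquad(t\ge0).
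\]
Take $M=3M_0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:large}]
Choose $\xi>0$ with $\xi\beta_1/(1-\beta_1)\le\frac14$ and $(1-\beta_2)\sum_{j\ge0}\beta_2^j(1+j\xi)^2\le\frac32$. Put $\alpha_1=\xi\eta/(LM)$.

Let $t\ge t_1$, $G=\norm{g_t}_\infty\ge\eta$ and $p=t+1-t_1$. Lemma \ref{lem:steps} gives $\norm{g_{t-j}-g_t}_\infty\le j\xi G$ for $0\le j<p$. Unrolling the moments back to time $t_1$, we find
\begin{align*}
\norm{m_{t+1}-g_t}_\infty&\le G\big[\beta_1^p(1+\norm{m_{t_1}}_\infty/\eta)+\tfrac14\big],\\
\norm{v_{t+1}}_\infty&\le G^2\big[\beta_2^p\norm{v_{t_1}}_\infty/\eta^2+\tfrac32\big].
\end{align*}
Choose $t_2\geq t_1$ such that for $t\ge t_2$ the brackets are at most $\frac12$ and $2$, respectively, and $a_t,b_t\in[\frac12,2]$. If $m_0=v_0=0$, then $t_1=0$, and $t_2$ depends only on $\beta_1$ and the sequences $a_t,b_t$.

Let $t\ge t_2$ and $\nu=\min\{1,G/\epsilon\}$. All components of $\sigma(b_tv_{t+1})$ are at most $2G+\epsilon\le3G/\nu$. In a coordinate with $|g_{t,i}|=G$ we therefore have $|m_{t+1,i}|\ge G/2$ and $|d_{t,i}|\ge\alpha\nu/12$. Hence
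\[
\norm{d_t}_{D_t}^2=\sum_j|m_{t+1,j}|\,|d_{t,j}|\ge\frac{\alpha\nu\eta}{24},
\]
which gives the first inequality in \eqref{eq:large}.

From $\norm{m_{t+1}}_\infty\le\frac32G$ we get $\norm{d_t}\le3\sqrt n\,\alpha G/\epsilon$. Together with Lemma \ref{lem:steps} this gives $\norm{d_t}\le M\alpha\nu$. So $\norm{d_t}^2\le M^2\alpha^2\nu$, and the second inequality follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:length}]
Let $w_T,\dots,w_t\in B_r(w_\star)$. As in \eqref{eq:gk}, the bounds \eqref{eq:control} and \eqref{eq:hyp} give $\norm{d_t}+\norm{g_t}\le Ck_t$. We have $E_t\ge E_{t+1}\ge0$. Since $2\theta\ge1$ and $k_t\le\Gamma$, inequality \eqref{eq:Loj} yields
\[
E_t^\theta\le|2f(w_t)|^\theta+k_t^{2\theta}\le Ck_t .
\]
If $E_t>0$, concavity and \eqref{eq:descent} give
\[
E_t^{1-\theta}-E_{t+1}^{1-\theta}\ge(1-\theta)\frac{1-\rho}4\,\frac{k_t^2}{E_t^{\theta}}\ge\frac{\norm{d_t}}C .
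\]
If $E_t=0$, then $E_{t+1}=k_t=0$ and $d_t=0$, so the outer inequality still holds. Summation gives $\norm{w_{t+1}-w_T}\le CE_T^{1-\theta}$. By induction the weights stay in $B_r(w_\star)$. They converge to some $w_\infty$ in this ball, and $\norm{w_t-w_\infty}\le CE_t^{1-\theta}$.

Moreover, $E_{t+1}\le E_t-cE_t^{2\theta}$ for some $c>0$. For $\theta=\frac12$ the energy therefore decays exponentially. For $\theta>\frac12$, convexity gives $E_{t+1}^{1-2\theta}-E_t^{1-2\theta}\ge(2\theta-1)c$ as long as $E_{t+1}>0$, so $E_t=O(t^{-1/(2\theta-1)})$. This proves \eqref{eq:rate}. Finally, $E_t\to0$ and $K_t\to0$ give $f(w_\infty)=0$.
\end{proof}

\end{document}
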